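# A formula and a counterexample concerning the existence of ergodic processes that obey a uniform strong law

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when a countable class of Borel sets in a Polish space is Glivenko-Cantelli for at least one stationary ergodic process with a prescribed marginal. We show that the infimum of the limiting discrepancy over such processes is the largest lower integral of a function in the pointwise closed, symmetric convex hull of the centered indicators. The infimum need not be attained: for Lebesgue measure we construct a class for which it is zero, although no stationary process with this marginal obeys the uniform strong law. Moreover, among classes of finite unions of dyadic intervals, those that are Glivenko-Cantelli for some ergodic process with Lebesgue marginal form a complete analytic set. Thus no Borel criterion identifies them.

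*AMS subject classifications:* Primary 60F15; Secondary 60G10, 37A20, 03E15.

*Keywords and phrases:* Glivenko-Cantelli class, ergodic process, adding machine, marginal problem, analytic set.

## 1. Introduction and results

Fix a Polish space $\mathcal X$, a Borel probability measure $\mu$ on $\mathcal X$, and a nonempty countable family $\mathcal C$ of Borel sets. A process $\mathbf Y=Y_1,Y_2,\ldots$ is said to have marginal $\mu$ if $Y_i\sim\mu$ for all $i$. Its discrepancy at time $n$ is

$$\Delta_n(\mathcal C:\mathbf Y)=\sup_{C\in\mathcal C}\left|\frac1n\sum_{i=1}^n I_C(Y_i)-\mu(C)\right|,$$

and we call $\mathcal C$ Glivenko-Cantelli for $\mathbf Y$ when $\Delta_n(\mathcal C:\mathbf Y)\to0$ almost surely. If $\mathbf Y$ is stationary and ergodic then, as Steele [15] observed, the subadditive ergodic theorem shows that the discrepancy converges almost surely to the constant

$$\Delta(\mathcal C:\mathbf Y)=\inf_{n\ge1}E\,\Delta_n(\mathcal C:\mathbf Y).$$

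For i.i.d. processes, the vanishing of this constant is characterized by the combinatorial criteria of Vapnik and Chervonenkis [19] and Talagrand [17]. These criteria do not carry over to general ergodic processes [11]. Peskir and Weber [13] give conditions of a different kind for a fixed dynamical system.

Much of the subsequent work concerns laws that hold for *every* process of some type. Finite VC dimension gives a uniform strong law for all ergodic processes (Adams and Nobel [1]), and so does the Glivenko-Cantelli property for all i.i.d. processes (van Handel [18]). The families that satisfy the uniform mean ergodic theorem for every ergodic transformation are identified in [3]. When the marginal is fixed, the i.i.d. law passes to beta-mixing processes (Nobel and Dembo [12]). Adams and Nobel [2] showed that it need not pass to the process generated by the von Neumann-Kakutani adding machine on $[0,1)$ with Lebesgue measure $\lambda$.

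The adding machine can also obey a uniform law that independent sampling does not. Consider the finite unions of dyadic intervals that contain exactly one of $x$ and $x+1/2$ for each $x<1/2$. Almost surely, one of these sets contains all of the first $n$ terms of an i.i.d. sample, so the discrepancy is $1/2$. An orbit of the adding machine consists of consecutive pairs $x,\,x+1/2$, so its discrepancy is at most $1/n$. This is the principle of antithetic variates [7].

The example suggests reversing the question of [2]. Given $\mathcal C$ and $\mu$, how small can a well chosen ergodic process make the limiting discrepancy, and when is $\mathcal C$ Glivenko-Cantelli for *some* ergodic process with marginal $\mu$? We are not aware of earlier work on these questions.

The first has an exact answer. Let $\mathcal K$ be the closure, in the product topology of $[-1,1]^{\mathcal X}$, of the convex hull of the functions $\pm(I_C-\mu(C))$, $C\in\mathcal C$. Members of $\mathcal K$ need not be measurable. Write $\int_* g\,d\mu$ for the supremum of $\int\varphi\,d\mu$ over bounded Borel functions $\varphi\le g$, and put

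$$\gamma(\mathcal C)=\sup_{g\in\mathcal K}\int_* g\,d\mu .$$

**Theorem 1.1.** *Let $\mu$ be a Borel probability measure on a Polish space, and let $\mathcal C$ be a nonempty countable family of Borel sets. Then*

(a) *$E\,\Delta_n(\mathcal C:\mathbf Z)\ge\gamma(\mathcal C)$ for every $n\ge 1$ and every process $\mathbf Z$ with marginal $\mu$;*

(b) *the infimum of $\Delta(\mathcal C:\mathbf Y)$ over stationary ergodic processes $\mathbf Y$ with marginal $\mu$ equals $\gamma(\mathcal C)$;*

(c) *some process $\mathbf Z$ with marginal $\mu$, not necessarily stationary, satisfies $\limsup_n\Delta_n(\mathcal C:\mathbf Z)=\gamma(\mathcal C)$ almost surely.*

In particular, $\mathcal C$ is Glivenko-Cantelli for some process with marginal $\mu$ if and only if $\gamma(\mathcal C)=0$. Part (b) suggests that this process could be taken stationary and ergodic. That is false, and no other Borel condition can take the place of $\gamma(\mathcal C)=0$.

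Let $\mathcal A$ be the countable family of finite unions of half-open dyadic subintervals of $[0,1)$. Let $\mathcal N$ be the set of finite sequences of positive integers, including the empty sequence $\emptyset$. A *tree* is a nonempty set $\tau\subseteq\mathcal N$ closed under taking initial segments. An *infinite branch* of $\tau$ is an infinite sequence all of whose finite initial segments lie in $\tau$. We regard trees and subfamilies of $\mathcal A$ as points of the product spaces $\{0,1\}^{\mathcal N}$ and $\{0,1\}^{\mathcal A}$, and give the empty family discrepancy zero. An *adding machine process* is a process $Y_i(x)=T^ix$ on $([0,1),\lambda)$, where $T$ preserves $\lambda$ and is isomorphic to the adding machine.

**Theorem 1.2.** *There is a continuous map $\tau\mapsto\mathcal D_\tau$ from trees to subfamilies of $\mathcal A$ such that*

(a) *if $\mathbf X$ is i.i.d. with marginal $\lambda$, then $\Delta_n(\mathcal D_\tau:\mathbf X)=1$ almost surely for every $n\ge1$;*

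(b) *if $\tau$ is infinite, then for each $\epsilon>0$ some adding machine process $\mathbf Y$ has $\Delta(\mathcal D_\tau:\mathbf Y)<\epsilon$;*

(c) *if $\tau$ has an infinite branch, then some adding machine process $\mathbf Y$ has $\Delta(\mathcal D_\tau:\mathbf Y)=0$;*

(d) *if $\tau$ has no infinite branch, then $\inf_n E\,\Delta_n(\mathcal D_\tau:\mathbf Y)>0$ for every stationary process $\mathbf Y$ with marginal $\lambda$.*

The sequences of length at most one form an infinite tree without an infinite branch. Applying both theorems to this tree gives the following counterexample.

**Corollary 1.3.** *There is a family $\mathcal D\subseteq\mathcal A$ with the following properties, all processes having marginal $\lambda$. Stationary ergodic processes make the limiting discrepancy of $\mathcal D$ arbitrarily small, and $\mathcal D$ is Glivenko-Cantelli for a nonstationary process, but it is Glivenko-Cantelli for no stationary process.*

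**Corollary 1.4.** *Let $\mathfrak E\subseteq\{0,1\}^{\mathcal A}$ consist of the families that are Glivenko-Cantelli for some stationary ergodic process with marginal $\lambda$. Then $\mathfrak E$ is complete analytic, and hence not Borel. No Borel map from $\{0,1\}^{\mathcal A}$ to the laws of such processes assigns to each member of $\mathfrak E$ a process for which it is Glivenko-Cantelli.*

By contrast, the families that are Glivenko-Cantelli for the i.i.d. process form a Borel set. So do the families satisfying any condition obtained by countably many limits and quantifiers from Borel quantities, such as the expected logarithms of shatter coefficients used in [19]. Corollary 1.4 excludes every criterion of this kind for membership in $\mathfrak E$.

Theorem 1.1 rests on Kellerer's duality theorem for marginal problems [10]. The use of pointwise closed convex hulls is familiar from the theory of the Pettis integral [16].

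For Theorem 1.2 we attach a finite group of measure preserving maps to each node of a tree, and require the sets in $\mathcal D_\tau$ to be sparse in the orbits of these groups. Along a branch the groups are nested, and Dye's theorem [4] assembles their orbits into an adding machine. Where the tree forks, the groups generate a free product, and a stationary process can then make substantial use of only finitely many directions. The graph used to show this is the Bass-Serre tree of the free product [14], and the count on it is a finite relative of arguments in the theory of cost [6]. Foreman, Rudolph and Weiss [5] used groups built from trees to show that isomorphism of ergodic transformations is not Borel.

## 2. Proof of Theorem 1.1

For a finite sequence $x=(x_1,\ldots,x_n)$ in $\mathcal X$, let

$$\Gamma(x)=\sup_{C\in\mathcal C}\left|\sum_{i=1}^n\bigl(I_C(x_i)-\mu(C)\bigr)\right|.$$

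This function is Borel and symmetric, and $0\le\Gamma(x)\le n$. It is subadditive under concatenation. Repeating $x$ a total of $k$ times multiplies $\Gamma$ by $k$, and altering one term changes $\Gamma$ by at most one.

**Part (a).** For fixed $x$, the functions $g$ with $\sum_i g(x_i)\le\Gamma(x)$ form a closed convex set containing each $\pm(I_C-\mu(C))$. This set therefore contains $\mathcal K$. If $\varphi$ is bounded and Borel and $\varphi\le g\in\mathcal K$, it follows that $n^{-1}\sum_{i\le n}\varphi(Z_i)\le\Delta_n(\mathcal C:\mathbf Z)$. Taking expectations proves (a).

**Part (b).** Let $\Pi_n$ be the set of Borel probability measures on $\mathcal X^n$ whose one dimensional marginals all equal $\mu$, and define

$$d=\inf_{n\ge1}\ \inf_{\pi\in\Pi_n}\frac1n\int\Gamma\,d\pi .$$

Given $\pi\in\Pi_k$, concatenate independent blocks $B_1,B_2,\ldots$ with law $\pi$. Then drop the first $U$ terms, where $U$ is independent of the blocks and uniform on $\{0,\ldots,k-1\}$. The resulting process $\mathbf Y$ has marginal $\mu$. It is stationary and ergodic, being a factor of a tower of constant height over an i.i.d. shift. By subadditivity,

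$$\Gamma(Y_1,\ldots,Y_n)\le2k+\sum_{j\le n/k+1}\Gamma(B_j),$$

and the strong law gives $\Delta(\mathcal C:\mathbf Y)\le k^{-1}\int\Gamma\,d\pi$. The infimum in (b) is thus at most $d$, and by (a) it is at least $\gamma(\mathcal C)$. It remains to prove that $d\le\gamma(\mathcal C)$.

Kellerer's theorem [10] states that, for a bounded Borel function $c$ on $\mathcal X^n$,

$$\inf_{\pi\in\Pi_n}\int c\,d\pi=\sup\sum_{i=1}^n\int f_i\,d\mu .$$

Here the supremum is over integrable Borel functions $f_i:\mathcal X\to[-\infty,\infty)$ satisfying $\sum_if_i(x_i)\le c(x)$ for all $x\in\mathcal X^n$. Take $c=\Gamma$, choose such functions with $\sum_i\int f_i\,d\mu\ge nd-1$, and put $f=n^{-1}\sum_if_i$. Then $\int f\,d\mu\ge d-1/n$. Averaging over the cyclic shifts of $x$ gives

$$\sum_i f(x_i)\le\Gamma(x) \tag{2.1}$$

for every $x\in\mathcal X^n$. Constant sequences show that $f\le1$.

We next bound $f$ from below. Since $\int f\,d\mu\ge-1$, there is a point $x^*$ with $f(x^*)\ge-1$. Put $\varphi_n=\max(f,-2)$. Given $x\in\mathcal X^n$, let $J=\{i:f(x_i)<-2\}$, and form $x'$ by replacing $x_i$ with $x^*$ for each $i\in J$. Then

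$$\sum_i\varphi_n(x_i)\le\sum_if(x_i')-|J|\le\Gamma(x')-|J|\le\Gamma(x).$$

So $\varphi_n$ takes values in $[-2,1]$, has integral at least $d-1/n$, and satisfies (2.1) for sequences of length $n$. By repetition, it also satisfies (2.1) for sequences whose length divides $n$.

The sequence $(\varphi_{m!})_{m\ge1}$ is bounded in $L^2(\mu)$. By weak compactness and Mazur's lemma, there are convex combinations $\psi_j$ of $\{\varphi_{m!}:m\ge j\}$ that converge in $L^2(\mu)$. Passing to a subsequence, we may assume that they converge almost everywhere. Define $\varphi=\liminf_j\psi_j$ at every point. Bounded convergence gives $\int\varphi\,d\mu\ge d$. Each $\psi_j$ satisfies (2.1) for all sequences of length at most $j$, so $\varphi$ satisfies (2.1) for all finite sequences.

For a finite set $F\subseteq\mathcal X$, let $\mathcal K_F=\{g\in\mathcal K:g\ge\varphi\text{ on }F\}$. Suppose that $\mathcal K_F$ is empty. The compact convex set $\{g|_F:g\in\mathcal K\}$ can then be strictly separated from $\varphi|_F+[0,\infty)^F$. This gives nonnegative weights $p(y)$ such that

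$$\sup_{g\in\mathcal K}\sum_{y\in F}p(y)g(y)<\sum_{y\in F}p(y)\varphi(y).$$

After a small perturbation and a rescaling, the weights may be taken to be positive integers. The sequence $x$ that lists each $y\in F$ exactly $p(y)$ times then has $\Gamma(x)<\sum_i\varphi(x_i)$, a contradiction.

The closed sets $\mathcal K_F$ therefore have the finite intersection property. As $\mathcal K$ is compact, some $g\in\mathcal K$ satisfies $g\ge\varphi$ everywhere. Hence $\gamma(\mathcal C)\ge\int_*g\,d\mu\ge d$. This proves (b), and shows that the supremum defining $\gamma(\mathcal C)$ is attained.

**Part (c).** Write $\gamma=\gamma(\mathcal C)$. For each $j$, use (b) to choose a stationary ergodic process with marginal $\mu$ and limiting discrepancy less than $\gamma+1/j$. Let $B_j$ consist of its first $n_j$ terms, where $n_j$ is so large that

$$P\bigl(\Gamma(B_j)>n_j(\gamma+1/j)\bigr)\le2^{-j}.$$

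Realize these blocks on one probability space. By the Borel-Cantelli lemma, $\limsup_j\Gamma(B_j)/n_j\le\gamma$ almost surely.

Form $\mathbf Z$ by writing the same block $B_j$ a total of $jn_{j+1}$ times, for $j=1,2,\ldots$ in turn. If $Z_n$ falls in a copy of $B_{j+1}$, then $(Z_1,\ldots,Z_n)$ consists of complete blocks and at most $n/j$ further terms. Subadditivity gives $\limsup_n\Delta_n(\mathcal C:\mathbf Z)\le\gamma$ almost surely. By (a) and Fatou's lemma, this limit superior has expectation at least $\gamma$, so it equals $\gamma$ almost surely. $\square$

## 3. Proofs of Theorem 1.2 and Corollary 1.4

*Proof of Theorem 1.2.* Write $s\preceq t$ if $s$ is an initial segment of $t$, allowing equality. If $t$ extends $s$ by one entry, call $t$ a *child* of $s$ and $s$ the *parent* of $t$. Let $w(t)$ be the sum of the entries of $t$. For each $k$, only finitely many nodes satisfy $w(t)\le k$.

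**The group.** Let $G$ have a generator $a_t$ for each nonempty $t\in\mathcal N$, subject to the relations

$$a_t^{\,2^{w(t)}}=e,\qquad a_sa_t=a_ta_s\quad\text{when }s\preceq t .$$

The subgroup generated by any subset of the generators is presented by the relations involving only that subset. Indeed, sending all other generators to $e$ defines a left inverse to the natural map from the group so presented into $G$.

Define $G_t=\langle a_u:\emptyset\ne u\preceq t\rangle$ and, for $t\ne\emptyset$, $L_t=\langle a_u:u\succeq t\rangle$. Thus $G_\emptyset=\{e\}$. The presentations give two facts.

(G1) $G_t$ is a finite abelian group of order at least $2^{w(t)}$.

(G2) For each $s$, the groups $L_t$, as $t$ ranges over the children of $s$, generate their free product. This free product commutes with $G_s$ and intersects it only in $e$.

If $t$ has parent $s$, put $H_t=G_sL_t$. This is a subgroup, and it contains $G_u$ for every $u\succeq t$.

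The countably infinite group $G$ acts on $\mathcal X=\{0,1\}^G$ by the homeomorphisms $(gx)(h)=x(g^{-1}h)$, which preserve the fair coin measure. Enumerate $G$ as $h_1,h_2,\ldots$. A *cylinder of rank $r$* is a set obtained by fixing $x(h_1),\ldots,x(h_r)$. Apart from countable sets, binary expansion identifies $\mathcal X$ with $[0,1)$, the fair coin measure with $\lambda$, and cylinders of rank $r$ with dyadic intervals of length $2^{-r}$. A process with marginal $\lambda$ almost surely avoids any given null set, so we may work in $\mathcal X$.

For $g\ne e$, the equation $gx=x$ forces agreement in infinitely many disjoint pairs of coordinates. Thus $G$ acts freely on an invariant Borel set $\mathcal X_0$ of measure one. If $A$ and $B$ are cylinders, then $gA$ and $B$ are independent for all but finitely many $g$. Every infinite subgroup of $G$ therefore acts ergodically.

**The family $\mathcal D_\tau$.** Call a nonempty collection of cylinders of the same rank $r\ge1$ *admissible* if it has at most $r$ members and, for each nonempty $t\in\tau$ with $w(t)\le r$, no $G_t$-orbit meets more than $w(t)$ of its members. Let $\mathcal D_\tau$ consist of the unions of admissible collections.

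Each rank $r$ contributes finitely many sets, all of measure at most $r2^{-r}$. A given set can thus arise from only finitely many ranks, so its membership in $\mathcal D_\tau$ is determined by the intersection of $\tau$ with a fixed finite set of nodes. This shows that $\tau\mapsto\mathcal D_\tau$ is continuous.

Let $\Gamma_\tau$ be the function $\Gamma$ of Section 2 for the family $\mathcal D_\tau$ and the measure $\lambda$. Call a finite set $V\subseteq\mathcal X$ *$\tau$-separated* if, for every $t\in\tau$, its points lie in distinct $G_t$-orbits. We claim that

$$\Gamma_\tau(y_1,\ldots,y_n)\ge\#\{i\le n:y_i\in V\}\qquad\text{for every $\tau$-separated }V. \tag{3.1}$$

Let $k=|V|\ge1$, and consider the cylinders of rank $r\ge k$ that meet $V$. There are at most $k$ of them, so the conditions for nodes with $w(t)\ge k$ hold automatically. Only finitely many nodes $t\in\tau$ remain. For these nodes we have $gv\ne v'$ whenever $g\in G_t$ and $v,v'$ are distinct points of $V$. By continuity, once $r$ is large, no orbit of any of these groups $G_t$ meets two of the cylinders. Hence $V$ is contained in members of $\mathcal D_\tau$ of arbitrarily small measure, which proves (3.1).

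**Part (a).** The $G$-orbits are countable, so $X_1,\ldots,X_n$ almost surely lie in distinct orbits. Apply (3.1) with $V=\{X_1,\ldots,X_n\}$.

**Parts (b) and (c).** Let $\beta$ be any infinite sequence of positive integers, and let $G_\beta$ be the union of the groups $G_t$ over its finite initial segments. This is an infinite group, so it acts ergodically. Its orbit relation is *hyperfinite*, that is, an increasing union of Borel equivalence relations with finite classes.

Dye's theorem ([4]; see [9]) states that an ergodic, measure preserving, hyperfinite equivalence relation on a nonatomic standard probability space is isomorphic, modulo null sets, to the orbit relation of the adding machine. There is therefore a transformation $T$, isomorphic to the adding machine, such that $\{T^jx:j\in\mathbb Z\}=G_\beta x$ for almost every $x$. Let $\mathbf Y^\beta$ be the associated process. We show that

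$$\Delta(\mathcal D_\tau:\mathbf Y^\beta)\le w(t)2^{-w(t)}\qquad\text{if $t\in\tau$ is a nonempty initial segment of $\beta$.} \tag{3.2}$$

Let $A_R$ be the set of $x$ such that $G_tx\subseteq\{T^jx:|j|\le R\}$ and $G_tx$ meets $|G_t|$ different cylinders of rank $R$. These sets increase to a set of measure one. Given $\epsilon>0$, choose $R\ge w(t)$ with $\lambda(A_R)>1-\epsilon$ and $R2^{-R}<\epsilon$.

Let $D$ be the union of an admissible collection of rank at least $R$. Then $\lambda(D)<\epsilon$. If $y\in A_R$, at most $w(t)$ points of $G_ty$ lie in $D$. By (G1), these make up a fraction at most $w(t)2^{-w(t)}$ of that orbit.

For almost every $x$ the points $Tx,\ldots,T^nx$ are distinct. This segment contains the orbit $G_tT^ix$ whenever $R<i\le n-R$ and $T^ix\in A_R$. Any two such orbits are equal or disjoint. Counting separately the points inside and outside their union gives

$$\frac1n\sum_{i=1}^nI_D(T^ix)\le w(t)2^{-w(t)}+\frac{2R}n+\frac1n\sum_{i=1}^nI_{A_R^c}(T^ix).$$

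The right side does not depend on $D$, and its almost sure limit is less than $w(t)2^{-w(t)}+\epsilon$. The finitely many sets arising from ranks below $R$ are handled by the ergodic theorem. Thus $\Delta(\mathcal D_\tau:\mathbf Y^\beta)\le w(t)2^{-w(t)}+\epsilon$, and (3.2) follows.

An infinite tree has nodes $t$ with $w(t)$ arbitrarily large. Extending such a node to any infinite sequence $\beta$ gives (b). If $\beta$ is an infinite branch of $\tau$, then (3.2) applies to all of its nonempty initial segments, which gives (c).

**Part (d).** Let $t$ be a node with parent $s$, and let $y\in\mathcal X_0^n$. Define $m_t(y)$ to be the least number of terms that must be deleted from $y$ so that any two remaining terms in the same $H_t$-orbit are in the same $G_s$-orbit. Terms are counted with multiplicity. The function $m_t$ is Borel. It is superadditive under concatenation, because a deletion that works for the whole sequence works for each part.

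The key estimate is that, for every node $s$,

$$\sum_{t\text{ a child of }s}m_t(y)\le n. \tag{3.3}$$

To prove it, call the $G_s$-orbits in $\mathcal X_0$ *cells*. Form a bipartite graph whose vertices are the cells and the pairs $(t,O)$, where $t$ is a child of $s$ and $O$ is an $H_t$-orbit in $\mathcal X_0$. Join a cell to $(t,O)$ when it is contained in $O$.

Suppose that this graph has a cycle

$$c_0,\ (t_1,O_1),\ c_1,\ \ldots,\ (t_q,O_q),\ c_q=c_0 .$$

For each $t$, a cell lies in only one $H_t$-orbit, so $t_i\ne t_{i+1}$ for $i<q$. Also $c_i=\ell_ic_{i-1}$ for some $\ell_i\in L_{t_i}\setminus\{e\}$. The reduced word $\ell_q\cdots\ell_1$ then maps $c_0$ to itself. As the action is free, this word belongs to $G_s$, contrary to (G2). The graph is therefore a forest.

Choose a cell as root in each component. Each vertex $(t,O)$ has a unique neighboring cell on its path to the root, which we call its *base*. For a given child $t$, delete each term $y_i$ that does not lie in the base of $(t,H_ty_i)$. This deletion meets the requirement in the definition of $m_t(y)$. A term is deleted for $t$ only if $(t,H_ty_i)$ is the next vertex on the path from its own cell to the root. Each term is thus deleted for at most one child $t$, and (3.3) follows.

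Now let $\mathbf Y$ be stationary with marginal $\lambda$. By stationarity, the sequence $E\,m_t(Y_1,\ldots,Y_n)$ is superadditive in $n$. Fekete's lemma gives

$$\rho_t:=\lim_{n\to\infty}\frac1nE\,m_t(Y_1,\ldots,Y_n)=\sup_{n\ge1}\frac1nE\,m_t(Y_1,\ldots,Y_n). \tag{3.4}$$

By (3.3) and Fatou's lemma, the sum of $\rho_t$ over the children of any node is at most one.

Choose positive numbers $\epsilon_s$, $s\in\mathcal N$, with sum at most $1/2$. For each $s$, mark all but finitely many children of $s$, in such a way that the sum of $\rho_t$ over its marked children is at most $\epsilon_s$. The set $Q$ of all marked nodes then satisfies

$$\sum_{t\in Q}\rho_t\le\frac12. \tag{3.5}$$

Let $\tau_0$ consist of the nodes of $\tau$ that have no initial segment in $Q$. This is a tree in which every node has finitely many children. If $\tau$ has no infinite branch, König's lemma shows that $\tau_0$ is finite. In that case $F=\bigcup_{u\in\tau_0}G_u$ is a finite symmetric subset of $G$ containing $e$. It depends on $\tau$ and the law of $\mathbf Y$, but not on $n$.

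Given $y\in\mathcal X_0^n$, choose for each $t\in Q$ a set of $m_t(y)$ terms as in the definition of $m_t$, and delete the union of these sets. Suppose that two remaining terms $y_i,y_j$ lie in one $G_u$-orbit, where $u\in\tau$. We claim that $y_j\in Fy_i$. This is immediate if $u\in\tau_0$. Otherwise, let $t$ be the shortest marked initial segment of $u$. Its parent $s$ belongs to $\tau_0$, and $G_u\subseteq H_t$. The deletion made for $t$ then forces $y_j\in G_sy_i\subseteq Fy_i$.

Join two distinct remaining values $v,v'$ when $v'\in Fv$. This graph has maximum degree less than $|F|$, so it has a proper coloring with $|F|$ colors. By the claim, each color class is $\tau$-separated. Some color accounts for at least a fraction $1/|F|$ of the remaining terms, and (3.1) yields

$$\Gamma_\tau(y)\ge\frac1{|F|}\Bigl(n-\sum_{t\in Q}m_t(y)\Bigr).$$

Apply this to $y=(Y_1,\ldots,Y_n)$ and take expectations. By (3.4) and (3.5),

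$$E\,\Delta_n(\mathcal D_\tau:\mathbf Y)\ge\frac1{|F|}\Bigl(1-\sum_{t\in Q}\rho_t\Bigr)\ge\frac1{2|F|}\qquad\text{for every }n\ge1 .$$

This proves (d). $\square$

*Proof of Corollary 1.4.* The laws of stationary ergodic processes with marginal $\lambda$ form a Borel subset $\mathcal M$ of the space of probability measures on $[0,1)^{\mathbb N}$. The discrepancy $\Delta_n$ is a jointly Borel function of the family $\mathcal C\in\{0,1\}^{\mathcal A}$ and the sample path, since it is a countable supremum of Borel functions. Its expectation is therefore jointly Borel in $\mathcal C$ and the law $P$. It follows that

$$\mathfrak R=\bigl\{(\mathcal C,P)\in\{0,1\}^{\mathcal A}\times\mathcal M:\ \inf_nE_P\,\Delta_n(\mathcal C:\mathbf Y)=0\bigr\}$$

is Borel. In particular, its section at the i.i.d. law is Borel, and its projection $\mathfrak E$ is analytic.

The trees with an infinite branch form a complete analytic set [8, Section 27.A]. By Theorem 1.2(c) and (d), this set is the preimage of $\mathfrak E$ under a continuous map. Hence $\mathfrak E$ is complete analytic, and so it is not Borel.

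Finally, suppose that a Borel map $\Psi:\{0,1\}^{\mathcal A}\to\mathcal M$ satisfied $(\mathcal C,\Psi(\mathcal C))\in\mathfrak R$ for all $\mathcal C\in\mathfrak E$. Then $\mathfrak E=\{\mathcal C:(\mathcal C,\Psi(\mathcal C))\in\mathfrak R\}$ would be Borel, a contradiction. $\square$

**Remark.** The construction also shows that $\mathfrak E$ is not closed under finite unions. For $j=1,2$, let $\tau_j$ consist of the finite initial segments of $(j,j,\ldots)$. Each family $\mathcal D_{\tau_j}$ is Glivenko-Cantelli for an adding machine process. By (3.3) with $s=\emptyset$, every $y\in\mathcal X_0^n$ satisfies $m_{(j)}(y)\le n/2$ for some $j\in\{1,2\}$. The values left by the corresponding deletion are $\tau_j$-separated. By (3.1), every process $\mathbf Z$ with marginal $\lambda$, stationary or not, therefore has $\Delta_n(\mathcal D_{\tau_1}\cup\mathcal D_{\tau_2}:\mathbf Z)\ge1/2$ almost surely for all $n$.
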